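# Fictitious Play in Zero-Sum Games Is Turing Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensive-form fictitious play (XFP) approaches the set of Nash equilibria of every two-player zero-sum game with perfect recall. However, this guarantee does not say which equilibrium is learned, or how fast. This paper shows that XFP, with stepsize $1/t$, exact best responses and a uniform start, can execute any computer program inside a zero-sum game with integer payoffs. No ties occur, and matrix games suffice. As a consequence, the probabilities that XFP can converge to in rational games are exactly the limit-computable numbers in $[0,1]$. It is undecidable whether XFP converges to a point, whether its limit is a sequential equilibrium, and whether it attains Karlin's $O(t^{-1/2})$ rate in a given game. Approximating its $t$-th iterate is PSPACE-hard when $t$ is written in binary.

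## 1. Introduction

Fictitious play (Brown, 1951) is a learning process in which each player repeatedly best responds to the opponent's average past behaviour. Two-player zero-sum games are its classic success. Their equilibria can be found by linear programming, and fictitious play approaches the set of these equilibria (Robinson, 1951). Heinrich, Lanctot & Silver (2015) carried this guarantee over to behavioural strategies with their extensive-form fictitious play, XFP.

Their discussion suggests several ways to strengthen the guarantee. The earlier processes of Hendon et al. (1996) can only converge to sequential equilibria, so one would like to know which equilibria XFP selects. Karlin (1959) conjectured a rate of $O(t^{-1/2})$. This is now known to fail in general, but one could hope to characterize the games in which it holds. Finally, each XFP iteration parallelizes well, and one could hope to compute many iterations at once.

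The first contribution of this paper is a single obstruction to all three aims. We compile an arbitrary counter machine into a symmetric zero-sum game in which the best responses of XFP are the machine's successive instructions. Each best response is unique, and exploitability decays as $\Theta(t^{-1/2})$ while the computation runs.

The second contribution is to determine how hard XFP is to predict. We characterize its limiting probabilities exactly, and obtain an integer matrix game in which it converges to a noncomputable equilibrium. We show that sequential rationality of the limit and Karlin's rate are undecidable properties of a game. For finite horizons, prediction is P-complete or PSPACE-complete, according to whether the horizon is written in unary or binary. All results concern stepsize $1/t$, exact best responses and a uniform initial profile.

### 1.1. Related work

Earlier lower bounds for zero-sum fictitious play concern its speed. Brandt et al. (2013) give constant-sum games in which exponentially many iterations pass before an equilibrium action is played. Daskalakis & Pan (2014) refute Karlin's conjecture under adversarial tie-breaking. Wang (2025) refutes it without ties, and Abernethy et al. (2026) obtain arbitrarily slow polynomial rates. Moon (2026) shows that the strategies need not converge to a point, and van Strien (2011) finds random-walk behaviour in the continuous-time process. These works exhibit particular trajectories, whereas we show that trajectories can be programmed.

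The closest universality result is due to Andrade et al. (2023), who prove that continuous-time replicator dynamics is Turing complete in general matrix games. PSPACE-hardness is known for predicting the Lemke–Howson algorithm (Goldberg et al., 2013), the simplex method (Fearnley & Savani, 2015) and online gradient descent (Chatziafratis et al., 2019). To our knowledge, neither kind of result was known for fictitious play in zero-sum games.

We use several existing ideas. Recording a history to make a computation reversible is due to Bennett (1973) and, for counter machines, to Morita (1996). Recursive uncomputation is from Bennett (1989). Setting initial scores with one extra action follows Wang (2025), and our clock is a longer version of the familiar rock-paper-scissors cycle.

## 2. Background

This section fixes notation for fictitious play and for the model of computation.

### 2.1. Extensive-Form Fictitious Play

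We consider finite two-player zero-sum games with perfect recall, rational payoffs and rational chance probabilities. A behavioural strategy $\pi$ has a realization plan $x_\pi$, which assigns to each sequence of the player's actions the product of their probabilities.

XFP starts from the profile $\pi_1$ that is uniform at every information state. At iteration $t$ it computes a profile $\beta_{t+1}$ of pure best responses to $\pi_t$. It then updates each player's strategy so that

$$x_{\pi_{t+1}}=\frac{t\,x_{\pi_t}+x_{\beta_{t+1}}}{t+1}.$$

This is the process in Theorem 7 of Heinrich et al. (2015) with $\alpha_t=1/t$. Ties are broken in favour of the first action, although our hard instances do not depend on this rule. The exploitability of a profile is the sum of the two players' best-response payoffs against it.

### 2.2. Symmetric Games

A matrix $A=-A^\top$ defines a symmetric zero-sum game with one information state per player. Here XFP is ordinary fictitious play, and both players have the same strategy $\pi_t$. The scores $Z_t=tA\pi_t$ determine the best responses, and the exploitability is $2\max Z_t/t$.

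**Definition 1.** Let $A=-A^\top$ and let $z$ be a vector. The *run* of $(A,z)$ is given by

$$Z_1=z,\qquad v_t\in\arg\max_v Z_t(v),\qquad Z_{t+1}=Z_t+A(\cdot,v_t).$$

It is *strict* if every maximizer is unique.

Since $A(v,v)=0$, the maximum score never decreases. The following lemma lets us choose the initial scores freely. All proofs are in the appendix.

**Lemma 2.** *Let $(A,z)$ be integral with a strict run. By adding one action, one can compute an integer symmetric zero-sum game in which the best responses of XFP are unique and follow this run. Its exploitability is $2(\max Z_t+\kappa)/t$ for a constant $\kappa$.*

We also use one known slow instance.

**Theorem 3** (Wang, 2025). *There is a rational pair $(A,z)$ with ten actions whose run is strict and satisfies $\max Z_t=\Omega(t^{2/3})$.*

### 2.3. Counter Machines

**Definition 4.** A *counter machine* has finitely many states, nonnegative integer counters and instructions, together with an initial state and initial counter values. An instruction leads from a source state to a target state. It increments a counter, decrements a positive counter, or is a test, $y=0$ or $y>0$, that can be executed only when true. The machine is *deterministic* if any two instructions with the same source are opposite tests of one counter. It is *reversible* if this also holds for any two instructions with the same target.

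Deterministic counter machines can simulate Turing machines, and some fixed one has an undecidable halting problem as its input varies (Minsky, 1967).

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. The classes $\Pi^0_2$ and $\Pi^0_3$ consist of the problems of the form $\forall\exists$ and $\forall\exists\forall$ over a decidable predicate. Deciding whether an enumerable set is infinite is $\Pi^0_2$-complete. Given an algorithm for a relation $R$, deciding whether each $i$ has only finitely many $m$ with $R(i,m)$ is $\Pi^0_3$-complete (Soare, 1987).

## 3. Programming Fictitious Play

In this section we construct a game that executes a given program. The difficulty is skew-symmetry. If playing $v$ raises the score of $v'$, then playing $v'$ lowers the score of $v$ by the same amount, and fictitious play never forgets either change.

### 3.1. Reversible Programs

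The following lemma shows that a strict run cannot erase information.

**Lemma 5.** *Let $A=-A^\top$, and let $Z,Z'$ have unique maximizers $v,v'$. If $Z+A(\cdot,v)=Z'+A(\cdot,v')$, then $Z=Z'$.*

We therefore work with programs whose current instruction can be recognized both before and after it is executed.

**Definition 6.** A *reversible program* consists of a finite instruction set $S$, an initial configuration $c_0\in\mathbb Z^D$ and, for each $s\in S$, a vector $\delta_s\in\mathbb Z^D$ and affine functions $f_s,g_s$ with integer coefficients. It must have an infinite *execution* $s_0,s_1,\dots$, with $c_{k+1}=c_k+\delta_{s_k}$, such that for every $k$:

- $s_k$ is the unique maximizer of $s\mapsto f_s(c_k)$ and of $s\mapsto g_s(c_{k+1})$;
- both maxima lie in $\{0,1\}$.

Reversibility does not restrict what can be computed.

**Lemma 7.** *(i) A reversible counter machine that runs forever yields a reversible program with the same instructions and execution.*

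*(ii) From a deterministic counter machine one can compute a reversible one that executes the original instructions in their original order. The $n$-th is followed by $\Theta(J^n)$ auxiliary instructions, where $J\ge2$ depends only on the machine.*

Theorem 8 is our main result.

**Theorem 8.** *From a reversible program one can compute an integral pair $(A,z)$ on the actions $X=\{0,\dots,7\}\times S$ whose run is strict and consists of phases $n=0,1,2,\dots$. Phase $n=8k+i$, with $0\le i\le7$, plays the action $(i,s_k)$ exactly $n+8$ times.*

*Consequently, XFP plays this sequence without ties in an integer symmetric zero-sum game with $8|S|+1$ actions, and its exploitability is $\Theta(t^{-1/2})$.*

Every best response wins by a score margin of at least one. Hence all initial profiles in a neighbourhood of the uniform one produce the same best responses.

### 3.2. Algorithm

We call $i$ the *position* of the action $(i,s)$. The payoffs have three components.

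The first is a clock. Let $C_{j+1,j}=4$ and $C_{j-1,j}=-4$, with indices modulo 8, and let all other entries be zero. It cycles through the positions with durations that form an arithmetic progression.

The second reads and writes the configuration, which is stored in the scores. It uses the vectors

$$r=(1,-2,1,0,0,0,0,0),\qquad w=(0,0,0,-1,1,0,0,0),\qquad r'=(0,0,0,0,0,1,-2,1).$$

Their inner products with eight consecutive durations are $0$, $1$ and $0$. Thus $w$ writes exactly one displacement per cycle, while the side effects of reading through $r$ and $r'$ cancel.

The third keeps the instruction fixed during a cycle. Let $Q$ be the $8\times8$ matrix obtained by adding copies of

$$T=\begin{pmatrix}0&-1&2&-1\\1&0&-3&2\\-2&3&0&-1\\1&-2&1&0\end{pmatrix}$$

on positions $0$–$3$, $2$–$5$ and $4$–$7$. The matrix $T$ is skew-symmetric and annihilates arithmetic progressions. It can therefore penalize changes of instruction within a cycle and leave no trace afterwards.

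Algorithm 1 combines the components. We write $\bar f_s,\bar g_s$ for the linear parts of $f_s,g_s$.

> **Algorithm 1** Compiling a reversible program
>
> 1. Let $M\ge1$ be an integer bounding all $|f_s(c_0)|$, $|g_s(c_0)|$, $|\bar f_s(\delta_{s'})|$ and $|\bar g_s(\delta_{s'})|$.
> 2. $P((i,s),(j,s'))\leftarrow\big(r_i\bar f_s(\delta_{s'})+r'_i\bar g_s(\delta_{s'})\big)w_j$
> 3. $B((i,s),(j,s'))\leftarrow(P-P^\top)((i,s),(j,s'))-MQ_{ij}\mathbf 1[s\ne s']$
> 4. $A((i,s),(j,s'))\leftarrow 20M\,C_{ij}+B((i,s),(j,s'))$
> 5. $z(i,s)\leftarrow r_if_s(c_0)+r'_ig_s(c_0)-20M\theta_i$, where $\theta=(0,29,30,31,32,33,34,3)$
> 6. Return $(A,z)$.

## 4. Limits of Prediction

This section applies Theorem 8 to the questions raised in the introduction.

### 4.1. Equilibrium Selection

A machine *writes* an infinite bit sequence if it has two counters $a,b$, initially zero and otherwise unused, and increments $a$ for each one and $b$ for each zero. The sequence has *density* $p$ if its running means converge to $p$. The following lemma turns densities into equilibria.

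**Lemma 9.** *From a deterministic counter machine that writes an infinite bit sequence, one can compute a reversible program with these properties.*

- *Its execution is that of the machine, interleaved with auxiliary instructions.*
- *In the run of Theorem 8, the empirical distribution of actions converges if and only if the sequence has a density.*
- *If the density is $p$, the limit is $p\,\mathrm{Unif}(X_1)+(1-p)\,\mathrm{Unif}(X_0)$. Here $X_0,X_1$ are explicit disjoint sets of actions that belong to auxiliary instructions.*

Every limit of XFP is a limit of computable rationals. Theorem 10 shows that this is the only restriction on a limiting probability.

**Theorem 10.** *Given an algorithm that lists rationals $p_1,p_2,\dots\in[0,1]$, one can compute an integer symmetric zero-sum game and a set $X_1$ of actions such that:*

- *XFP has no ties and has exploitability $\Theta(t^{-1/2})$;*
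- *$\pi_t$ converges if and only if $p_j$ converges, and then $\pi_t(X_1)\to\lim p_j$.*

*Hence the probabilities of action sets in limit profiles of XFP are exactly the limit-computable numbers in $[0,1]$. Deciding whether XFP converges to a point is $\Pi^0_3$-complete.*

For example, the sum of $4^{-i}$ over the indices $i\ge1$ of halting Turing machines is limit-computable. So there is one integer matrix game in which fictitious play converges to an equilibrium that encodes the halting problem. No computable function of $m$ bounds the time after which its strategies stay within $1/m$ of their limit.

### 4.2. Sequential Rationality

XFP changes a player's behaviour at an information state only when that player's best response leads there. Behaviour off the equilibrium path therefore depends on which actions are tried infinitely often.

**Corollary 11.** *Deciding whether the limit of XFP in a zero-sum extensive-form game is the strategy profile of a sequential equilibrium is $\Pi^0_2$-hard. This holds even if each player has two information states and the behavioural strategies are promised to converge.*

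### 4.3. Rate of Convergence

A program can also hand play over to another game.

**Lemma 12.** *Let $h$ be an instruction of a reversible program, and let $(A',z')$ be a rational pair with a strict run on an action set $Y$. One can compute an integral pair on $X\sqcup Y$ whose run is strict and behaves as follows.*

- *If $h$ is never executed, it is the run of Theorem 8, with maximum score $\Theta(\sqrt t)$.*
- *If $h$ is first executed at step $k$, the run leaves $X$ during phase $8k$ and then follows the run of $(A',z')$ forever. From then on its maximum score is a fixed increasing affine function of that run's maximum score.*

Applying this to a universal machine gives undecidability in games of fixed size.

**Theorem 13.** *Each of the following is undecidable for integer symmetric zero-sum games of some fixed size, even under the promise that XFP has no ties and one of the two alternatives holds.*

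*(i) Whether XFP has exploitability $\Theta(t^{-1/2})$ or $\Omega(t^{-1/3})$.*

*(ii) Whether XFP converges to a profile that gives a specified action probability $0$, or to one that gives it probability $1$.*

In (i), Karlin's rate holds exactly when the machine does not halt. The games that satisfy Karlin's bound are therefore not even computably enumerable. No system of finite, checkable certificates can cover exactly these games.

### 4.4. Finite Horizons

Our last result concerns shortcuts through a finite number of iterations.

**Theorem 14.** *Given a zero-sum game, an action $v$ and an integer $t$, deciding whether $\pi_t(v)>1/2$ is PSPACE-complete for $t$ in binary and P-complete for $t$ in unary. Hardness holds for symmetric matrix games without ties, under the promise that $\pi_t(v)\le0.01$ or $\pi_t(v)\ge0.99$.*

Thus, unless P = PSPACE, the $t$-th iterate cannot be approximated in time polynomial in the game's size and $\log t$. Unless NC = P, polynomially many processors cannot compress polynomially many iterations into polylogarithmic time.

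## 5. Conclusion

We have shown that fictitious play can perform arbitrary computations while it solves a zero-sum game. Its exploitability always vanishes, but no algorithm can determine from the game its rate, its limit or the sequential rationality of that limit.

Our games have many equilibria and rely on exact cancellations. Multiplicity is unavoidable for the results on equilibrium selection, since a unique equilibrium can be computed by linear programming. We do not know whether Karlin's rate is decidable in games with a unique equilibrium. We also leave open whether universality persists under other stepsizes or under the sampling noise of Fictitious Self-Play.

## Appendix: Proofs

### Proof of Lemma 2

Add an action $\bot$, let $N$ be the new number of actions, and put $\kappa=1+\max|z|+\max|A|$. Set

$$A(v,\bot)=-A(\bot,v)=N(z(v)+\kappa)-\sum_{v'\ne\bot}A(v,v')>0.$$

Against the uniform strategy, each old action scores $z(v)+\kappa\ge1$, and $\bot$ has a negative score. While old actions are played, the score of $\bot$ falls and the maximum score does not. So $\bot$ is never played, and the other scores are those of the run plus $\kappa$. ∎

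### Proof of Lemma 5

Skew-symmetry gives

$$Z'(v)-Z'(v')=Z(v)-Z(v')-A(v,v')-A(v',v)=Z(v)-Z(v').$$

If $v\neq v'$, the left side is negative and the right side is positive. Hence $v=v'$ and $Z=Z'$. ∎

### Proof of Lemma 7

(i) A configuration lists the counters and an indicator $e_q$ for each state $q$. Every instruction adds a fixed vector to it. For an instruction $s$ from $q$ to $q'$, put

$$f_s=2(e_q-1)+\zeta_s,\qquad g_s=2(e_{q'}-1)+\zeta_s,$$

where $\zeta_s=1-2y$ if $s$ is the test $y=0$, and $\zeta_s=0$ otherwise.

An instruction with the wrong source has $f_s\le-1$, and the executed one has $f_s\in\{0,1\}$. If two instructions have the current source, they are the tests $y=0$ and $y>0$. The second scores $0$. The first scores $1$ when it is true and at most $-1$ when it is false. So the executed instruction is the unique maximizer. The argument for $g$ uses targets instead of sources, and the fact that tests leave the counters unchanged.

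(ii) A *routine* is a reversible machine fragment with an entry that no instruction of the fragment enters and an exit that none leaves. Routines can be composed in sequence.

The routine $\mathrm{move}(y,y')$ assumes $y'=0$ and transfers $y$ to $y'$. It enters a loop head by the test $y'=0$. From there it exits by the test $y=0$, or else executes

$$y>0,\quad\text{decrement }y,\quad\text{increment }y',\quad y'>0$$

and returns to the head.

Number the original instructions $1,\dots,J-1$ and add counters $H,W$, initially zero. For each original state $q$, add states $q_0,\dots,q_{J-1}$. Use fresh intermediate states in the following paths.

- If instruction $j$ has target $q$, redirect it to a private copy of $\mathrm{move}(H,W)$, followed by the test $H=0$ into $q_j$.
- From $q_i$ with $i\ge1$, increment $H$ and pass by the test $H>0$ to $q_{i-1}$.
- From $q_0$, pass to $q$ by the test $W=0$. Otherwise test $W>0$, decrement $W$, increment $H$, and pass by the test $H>0$ to $q_{J-1}$.

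Each $q_i$ is entered by one test $H>0$ and at most one test $H=0$. Each original state now has one incoming instruction. So the machine is reversible.

The inserted path replaces $H$ by $JH+j$ and restores $W=0$, in a number of steps proportional to the new value of $H$. After $n$ original instructions, $J^{n-1}\le H<J^n$. ∎

### Proof of Theorem 8

The matrices $C$ and $Q$ are skew-symmetric, so $A$ is too. The entries of $Q$ are at most $3$ in absolute value, and those of $P$ at most $2M$. Since $P$ and $P^\top$ have disjoint supports, the entries of $B$ are at most $5M$ in absolute value.

Put $d_n=n+8$. We compute the scores along the whole sequence described in the theorem, and check that each of its actions is the unique maximizer when it is played. Write the scores as

$$20M\,U(i)+V(i,s).$$

Here $U$ starts at $-\theta$ and accumulates columns of $C$. The vector $V$ starts at $r_if_s(c_0)+r'_ig_s(c_0)$ and accumulates columns of $B$.

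*The clock.* After $\tau\in\{0,\dots,d_n\}$ plays of phase $n$, we claim that $U(n+m\bmod 8)=3n-\Delta_m$, where

$$\Delta_0=0,\quad\Delta_1=4(d_n-\tau)-3,\quad\Delta_m=4d_n+m-4\ \ (2\le m\le6),\quad\Delta_7=4\tau+3.\tag{1}$$

For $n=\tau=0$ these numbers are $\theta$. Each play lowers $\Delta_1$ by $4$ and raises $\Delta_7$ by $4$, as required. At $\tau=d_n$, adding $3$ to $(\Delta_1,\dots,\Delta_7,\Delta_0)$ gives

$$(0,\ 4d_n+1,\ 4d_n+2,\ \dots,\ 4d_n+6,\ 3).$$

This is (1) for phase $n+1$ with $\tau=0$, which proves the claim.

*The configuration.* We claim that at the start of phase $8k$,

$$V(i,s)=r_if_s(c_k)+r'_ig_s(c_k).\tag{2}$$

This holds for $k=0$. Assume it for $k$ and write $\sigma=s_k$. At a time within the next eight phases, let $x_j$ count the plays of $(j,\sigma)$ since the start of phase $8k$. Put $c=c_k+\langle w,x\rangle\delta_\sigma$. The definition of $B$ gives

$$V(i,s)=r_if_s(c)+r'_ig_s(c)-w_i\big(\langle r,x\rangle\bar f_\sigma(\delta_s)+\langle r',x\rangle\bar g_\sigma(\delta_s)\big)-M(Qx)_i\mathbf 1[s\ne\sigma].\tag{3}$$

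At the end of the cycle, $x=(e,e+1,\dots,e+7)$ with $e=8(k+1)$. Then $Qx=0$, $\langle r,x\rangle=\langle r',x\rangle=0$ and $\langle w,x\rangle=1$. So (2) holds for $k+1$.

*Actions at the current position.* During phase $8k+i$ we have $x_j=e+j$ for $j<i$ and $x_j=0$ for $j>i$. Since $Q_{ii}=0$, the entry $(Qx)_i$ has a constant value $F_i$ throughout the phase. The definition of $T$ gives

$$(F_0,\dots,F_7)=(0,\ e,\ e+3,\ e+2,\ e+5,\ e+4,\ e+7,\ 0).$$

Throughout the phase, including both endpoints, (3) reduces to

$$V(i,s)=-MF_i\mathbf 1[s\ne\sigma]+\begin{cases}r_if_s(c_k)&i=0,1,2,\\0&i=3,4,\\r'_ig_s(c_{k+1})&i=5,6,7.\end{cases}$$

In particular $-2\le V(i,\sigma)\le1$. For $i=0$ and $i=7$, Definition 6 says that $\sigma$ is the unique maximizer. For $1\le i\le6$, use that $|f_s(c_k)|$ and $|g_s(c_{k+1})|$ are at most $M(k+2)$. Every $s\ne\sigma$ then has

$$V(i,s)\le2M(k+2)-8M(k+1)\le-4.$$

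Thus $(i,\sigma)$ beats every other action at position $i$. Moreover, all values of $V$ at this position are at most $1$ throughout the phase.

*Actions at other positions.* Consider a decision in phase $n$, so that $\tau<d_n$. Take an action $v$ at position $n+m\bmod8$, where $1\le m\le7$. By (1), $\Delta_m\ge1$. There is a time at distance at most $3\Delta_m$ at which $V(v)\le M$:

- If $m=1$, phase $n+1$ starts in $d_n-\tau\le\Delta_1$ plays.
- If $2\le m\le6$, phase $n+m$ starts within $6d_n+15\le3\Delta_m$ plays.
- If $m=7$, phase $n-1$ ended $\tau\le\Delta_7$ plays ago. For $n=0$, use instead the initial value $V(7,s)=g_s(c_0)\le M$.

One play changes $V(v)$ by at most $5M$, so currently $V(v)\le M+15M\Delta_m$. The prescribed action therefore leads $v$ by at least

$$20M\Delta_m-2-M-15M\Delta_m\ge4M-2>0.$$

Hence the prescribed sequence is the run, and the run is strict. In phase $n$ the maximum score is $60Mn+O(1)$, and $t=n^2/2+O(n)$. Lemma 2 gives the statement about XFP. ∎

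### Proof of Lemma 9

Make the machine reversible by Lemma 7(ii), and call the result the *computer*. With a fresh counter $y$, let the *emitter* be the routine

$$\mathrm{move}(a,y);\ \mathrm{move}(y,a);\ \mathrm{move}(b,y);\ \mathrm{move}(y,b).$$

It leaves all counters unchanged. It executes eight instructions $a$ times each, eight instructions $b$ times each, and eight instructions once. Let $X_1$ and $X_0$ be the actions that belong to the first and second group.

Keep separate state indicators for the computer and the emitter, and start the emitter at its exit. Let each computer instruction also reset the emitter from its exit to its entry. Use the functions from Lemma 7(i), but for computer instructions add $2(e_{\rm exit}-1)$ to $f_s$ and $2(e_{\rm entry}-1)$ to $g_s$.

When the emitter is at its exit, all its instructions have $f_s\le-1$. At all other times, all computer instructions do. The same holds for $g_s$ with the entry in place of the exit. So this is a reversible program. It proceeds in *rounds*, each consisting of one computer instruction and one pass through the emitter.

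Let *stage* $n$ consist of the rounds for the $n$-th original instruction and its auxiliary instructions. It has $\Theta(J^n)$ rounds, whose emitter passes all see the same values $a_n,b_n$. These satisfy $a_n+b_n\le n$ and $a_n+b_n\to\infty$. Put

$$\rho_n=\frac{a_n}{a_n+b_n},\qquad\mu(p)=p\,\mathrm{Unif}(X_1)+(1-p)\,\mathrm{Unif}(X_0).$$

A round in stage $n$ has $8(a_n+b_n)+9=O(n)$ steps and begins after $\Omega(J^n)$ steps. Its phase lengths therefore agree up to a factor $1+o(1)$, and it occupies a vanishing fraction of the elapsed iterations. Its empirical distribution of actions is $\mu(\rho_n)+o(1)$, uniformly over the stage. Hence $\rho_n\to p$ implies convergence to $\mu(p)$.

Conversely, let $\nu_n$ be the empirical distribution at the end of stage $n$. Then

$$\nu_n=(1-\lambda_n)\nu_{n-1}+\lambda_n\big(\mu(\rho_n)+o(1)\big),$$

where $\lambda_n$ is the stage's share of all iterations so far. The stage contains at least a fixed fraction of all rounds so far, and later rounds are at least as long as earlier ones. So $\lambda_n$ is bounded away from zero. If $\nu_n$ converges, then so does $\mu(\rho_n)$, and hence $\rho_n$. Finally, $\rho_n$ passes through all running means of the bit sequence in order. ∎

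### Proof of Theorem 10

We use a standard encoding of limits as densities (compare Jockusch & Schupp, 2012). Write blocks of bits, where block $j$ has length $j!$ and its $\ell$-th bit is $\lfloor\ell p_j\rfloor-\lfloor(\ell-1)p_j\rfloor$.

At the end of block $j$ the running mean is $p_j+o(1)$. Inside the block it is within $o(1)$ of a convex combination of $p_{j-1}$ and $p_j$. So the sequence has density $p$ if and only if $p_j\to p$. Lemma 9 and Theorem 8 give the game.

In any rational game, $\pi_t$ is a computable sequence of rational vectors. Its limiting probabilities are therefore limit-computable, and the Cauchy criterion puts convergence in $\Pi^0_3$.

For hardness, let $R$ be a decidable relation. Let the even indices $j$ enumerate all pairs $(i,m)$ of natural numbers. Put $p_j=2^{-i}$ if $R(i,m)$ holds, and $p_j=0$ at all other indices. This sequence converges exactly when each $i$ has finitely many $m$ with $R(i,m)$. ∎

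### Proof of Corollary 11

Given an enumerable set, take a machine that writes ones forever and executes an instruction $h$ once for each new element enumerated. Form the game of Lemma 9 and Theorem 8. Let it have $N$ actions, and put $v=(0,h)$.

Give a player who chooses $v$ a second decision: do nothing, or pay the opponent one unit. Neither player observes the other's moves.

A best response that reaches this decision never pays. The opponent's expected payment adds the same amount to the value of every first move. So the first moves evolve as in the matrix game. Their distribution converges to an optimal strategy of that game, which gives $v$ probability zero.

If $v$ has been played $n_t$ times, the probability of paying at the second information state is

$$\frac{1/(2N)}{1/N+n_t}.$$

This converges, and its limit is zero exactly when the set is infinite.

Paying is strictly worse under every belief, so a positive limit rules out sequential rationality. If the limit is zero, the profile is optimal at the second information states under any beliefs. It is also optimal at the first ones, which are reached with probability one. Consistent beliefs are obtained as a subsequential limit of those induced by the completely mixed profiles $\pi_t$. ∎

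### Proof of Lemma 12

Scale $(A',z')$ to be integral, and shift $z'$ so that its maximum is $-1/2$. Neither operation changes the actions of its run. Place this pair beside the pair of Theorem 8, and set

$$A(v,(0,h))=-A((0,h),v)=60M\qquad(v\in Y).$$

All other entries between $X$ and $Y$ are zero. Scores in $X$ are integers and scores in $Y$ lie in $\mathbb Z+\frac12$, so the two blocks never tie.

Until $(0,h)$ is played, the scores in $Y$ are constant and negative, while the maximum in $X$ is nonnegative. This proves the first case.

Suppose $h$ is first executed at step $k$, and put $n=8k$. The leading score in $X$ during phase $n$ is at most $60Mn+1$. After $\tau$ plays of that phase, every score in $Y$ has risen by $60M\tau$. So $Y$ takes the lead by $\tau=n+1<d_n$, with its internal score differences unchanged.

Playing in $Y$ never lowers the maximum in $Y$ and never raises a score in $X$. The run therefore follows $(A',z')$ forever. Doubling all entries and scores makes the pair integral. ∎

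### Proof of Theorem 13

Fix a counter machine with an undecidable halting problem. Modify it so that it writes a one after every step and, upon halting, executes an instruction $h$ and then writes ones forever. Apply Lemmas 9, 12 and 2. The input affects only $c_0$ and $M$, so the number of actions is fixed.

If the machine does not halt, the exploitability is $\Theta(t^{-1/2})$, and $\pi_t$ converges to a distribution on $X$.

For (i), let $(A',z')$ be the pair of Theorem 3. Halting then gives exploitability $\Omega(t^{-1/3})$.

For (ii), let $Y$ consist of a single action. Halting then gives convergence to that action. ∎

### Proof of Theorem 14

XFP can be simulated by storing, for each sequence, the number of best responses that have played it. Each iteration takes time polynomial in the game's size and $\log t$. This proves membership in PSPACE and in P, respectively.

For hardness, let $\Phi_m$ be a Boolean circuit in the variables $\xi_1,\dots,\xi_m$, and define

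$$\Phi_{i-1}=\neg\big(\Phi_i|_{\xi_i=0}\wedge\Phi_i|_{\xi_i=1}\big).$$

By De Morgan's laws, evaluating $\Phi_0$ is the PSPACE-complete problem of evaluating alternating quantifiers. For $m=0$ it is the P-complete circuit value problem (Papadimitriou, 1994). We evaluate $\Phi_0$ with a reversible counter machine whose counters start at zero. Three routines suffice.

- To flip a bit $y$, branch on $y$, increment or decrement it, and merge by the opposite tests.
- To condition a routine on a bit that it does not change, branch and merge on that bit. This gives controlled flips, doubly controlled flips and swaps.
- To repeat a routine four times, add $4$ to a fresh counter, insert the routine into the loop of a move to a second fresh counter, and subtract $4$ from the latter.

We build routines $E_i$ that add $\Phi_i$ modulo 2 to a bit $y_i$ and restore all other counters, assuming that their own working counters are zero. The routine $E_m$ computes the gates into fresh bits, adds the output to $y_m$, and uncomputes the gates. The routine $E_{i-1}$ repeats

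$$E_i;\quad\text{swap }y_i,y'_i;\quad\text{flip }\xi_i;\quad\text{flip }y_{i-1}\text{ if }y_i=y'_i=1$$

four times and then flips $y_{i-1}$.

Let $\phi_0,\phi_1$ be the values of $\Phi_i$ at $\xi_i=0,1$. After the four passes, $(y_i,y'_i)$ is successively

$$(0,\phi_0),\quad(\phi_0,\phi_1),\quad(\phi_1,0),\quad(0,0).$$

So $E_{i-1}$ is correct. It contains only one copy of $E_i$. Hence $E_0$ has size $O(m+|\Phi_m|)$ and takes $O(4^m|\Phi_m|)$ steps.

After $E_0$, branch on $y_0$ into one of two infinite loops. Each increments its own fresh counter, and its head is entered by the two tests of that counter, so the machine remains reversible. Let $h$ be the increment in the loop for $y_0=1$. If $h$ is executed at all, this first happens by an explicit step $K=O(4^m|\Phi_m|)$.

Apply Lemmas 7(i), 12 and 2 with $Y=\{v\}$. Program steps $0,\dots,K$ take

$$\sum_{k\le K}\big(64(k+1)+28\big)\le92(K+1)^2$$

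iterations. Put $t=10^4(K+1)^2$. If $\Phi_0$ is true, then $\pi_t(v)\ge0.99$. Otherwise $v$ is never played, and $\pi_t(v)\le1/t\le0.01$.

We may take $M=4$ in Algorithm 1. All payoffs are then polynomially bounded integers, obtained from the instruction list by local rules and sums. The reduction runs in polynomial time, and in logarithmic space with $t$ in unary when $m=0$. ∎
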